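\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\jb}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal rates for molecular dynamics observables]{Optimal convergence rates for molecular dynamics observables from random feature networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random Fourier feature potential with $K$ nodes, trained by two convex minimizations on $J$ Gibbs samples, reproduces prescribed molecular dynamics correlations of bounded Lipschitz observables with mean absolute error $\mathcal O(K^{-1}+J^{-1})$, and this order is optimal. The earlier bound, for least squares training, is $\mathcal O(K^{-1/2}+J^{-1/4})$. Up to a logarithm, one network attains the new rate for all observables of Barron type at once. The proof combines a second order perturbation estimate for the correlations with a self-balancing choice of amplitudes.
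\end{abstract}

\maketitle

\section{Random feature approximation of Hamiltonian dynamics}

Neural network potentials are fitted to ab initio energies and forces, see \cite{BP,DP}, but they are used to compute observables. Huang, Plech\'a\v{c}, Sandberg and Szepessy \cite{HPSS} obtained a convergence rate for such observables by bounding their error with the root mean square error of the energies and forces. We show that a suitably trained network, with the same frequencies and the same data, has an observable error of the order of the \emph{square} of the Monte Carlo rate.

The setting is that of \cite{HPSS}. A system of $n$ particles of unit mass has the state $z=(x,p)\in\R^d\times\R^d$, $d=3n$, and evolves by
\begin{equation}\label{ham}
\dot x_t=p_t,\qquad \dot p_t=-\nabla V(x_t).
\end{equation}
For radii $0<R_{-1}<R_0<R_1$ and $j=0,1$, let $\chi_j$ be a smooth function equal to one for $|x|<R_{j-1}$ and to zero for $|x|>R_j$. Then
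\[
V=\chi_0v+v_e,\qquad v:=\chi_1V,\qquad v_e:=(1-\chi_0)V,
\]
where the confining part $v_e$ is given and $v$ is to be learned.

For a real function $u$, let $\Phi^u_t$ be the flow of \eqref{ham} with $V$ replaced by $\chi_0u+v_e$. Its Gibbs density at the inverse temperature $\beta>0$ is $\mu_u(z)=\nu_u(x)\varphi(p)$, with the probability densities $\nu_u\propto e^{-\beta(\chi_0u+v_e)}$ and $\varphi\propto e^{-\beta|p|^2/2}$. A triple $\theta=(A,B,t)$ of two observables and a time defines the correlation
\[
\CC_\theta(u):=\int_{\R^{2d}}A(\Phi^u_tz)\,B(z)\,\mu_u(z)\dd z ,
\]
so that $\CC_\theta(v)$ is the exact value. We fix $T>0$ and use the classes
\[
\begin{split}
\mathcal A_0&:=\{(A,B,t):\ |A|\le1,\ \mathrm{Lip}\,A\le1,\ |B|\le1,\ 0\le t\le T\},\\
\mathcal A_1&:=\{(A,B,t)\in\mathcal A_0:\ \mathrm{Lip}\,B\le1\}.
\end{split}
\]
Other bounds on $A$ and $B$ are covered by scaling. We also write
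\[
\jb\omega:=(1+|\omega|^2)^{1/2},\qquad Du:=(u,\nabla u),\qquad \|u\|_\nu^2:=\int_{\R^d}|Du|^2\,\nu\dd x,
\]
and normalize the Fourier transform by $v(x)=\int\widehat v(\omega)e^{\ii\omega\cdot x}\dd\omega$. Matrices carry the operator norm.

The approximations of $v$ are the networks
\[
u_\eta(x):=\mathrm{Re}\sum_{k=1}^K\eta_ke^{\ii\omega_k\cdot x},\qquad\eta\in\mathbb C^K,
\]
with frequencies $\omega_k$ drawn from a density $\rho$. The data are $(x_j,V(x_j),\nabla V(x_j))$, $j=1,\dots,J$, with $x_j$ drawn from $\nu_v$, and they determine $Dv(x_j)$. All draws are independent, and $\E$ is the expectation over all of them. For a regularized least squares solution $u_\eta$, Theorem~1.1 of \cite{HPSS} states that
\begin{equation}\label{old}
|\CC_\theta(v)-\E\,\CC_\theta(u_\eta)|=\mathcal O\big((K^{-1}+J^{-1/2})^{1/2}\big).
\end{equation}
It assumes bounds on
\begin{equation}\label{oldhyp}
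\begin{gathered}
\|\nabla v_e\|_\infty,\quad\|\Hess v_e\|_\infty,\quad\int e^{-\beta v_e}\dd x,\quad\|A\|_{C^2},\quad\|B\|_\infty,\\
\int|\widehat v|\jb\omega\dd\omega,\quad\sup\frac{\rho_*}{\rho},\quad\int|\omega|^4\rho\dd\omega,
\end{gathered}
\end{equation}
where $\rho_*$ is the probability density proportional to $|\widehat v|\jb\omega$. Our question is how small the observable error can be made by the best choice of amplitudes.

\medskip
We train in two stages. Let $K$ and $J$ be even, let $M$ be the constant in Theorem~\ref{main} below, and put
\[
R:=10M^2,\qquad\mathcal N:=\Big\{\eta\in\mathbb C^K:\ \sum_{k=1}^K\jb{\omega_k}^2|\eta_k|\le R\Big\}.
\]
The first stage is a ridge regression with half of the nodes and half of the data. Its result $v_0$ is the network that solves
\begin{equation}\label{stage1}
\min\Big\{\sum_{j\le J/2}|D(u_\eta-v)(x_j)|^2+\frac K2\sum_{k\le K/2}\jb{\omega_k}^2|\eta_k|^2:\ \eta\in\mathcal N,\ \eta_k=0\text{ for }k>K/2\Big\}.
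\end{equation}
The second stage calibrates the network to a list $\Theta\subset\mathcal A_1$ of $m\ge1$ triples, fixed in advance. The linear response of $\CC_\theta$ at $u$ has the form
\[
L^u_\theta(g)=\int_{\R^d}w^u_\theta\cdot Dg\ \nu_u\dd x,
\]
with a bounded weight $w^u_\theta$ given explicitly in \eqref{weight}. We estimate the response to the residual $v-v_0$ from the unused data,
\[
\widehat L_\theta:=\frac2J\sum_{j>J/2}w^{v_0}_\theta(x_j)\cdot D(v-v_0)(x_j).
\]
The final network $\bar v$ solves the convex problem
\begin{equation}\label{stage2}
\min_{\eta\in\mathcal N}F(u_\eta),\qquad
F(u):=\|u-v_0\|_{\nu_{v_0}}^2+\frac1{\log(2m)}\max_{\theta\in\Theta}\big|L^{v_0}_\theta(u-v_0)-\widehat L_\theta\big|.
\end{equation}
It exists and is unique as a function, because $\mathcal N$ is compact and convex and $F$ is strictly convex. The integrals in \eqref{stage2} involve only the dynamics of the known network $v_0$, so they require no further evaluations of $V$. We take them to be computed exactly, as we do $\CC_\theta(\bar v)$.

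\begin{theorem}\label{main}
Suppose that, for a constant $M\ge1$,
\begin{description}
\item[{\rm(i)}] $\int e^{-\beta v_e}\dd x<\infty$, and $\mathrm{Lip}\,\nabla v_e$, $|\chi_0|$, $|\nabla\chi_0|$ and $|\Hess\chi_0|$ are at most $M$,
\item[{\rm(ii)}] $|\widehat v(\omega)|\jb\omega\le M\rho(\omega)$ for all $\omega$,
\item[{\rm(iii)}] $\int\jb\omega^4\rho(\omega)\dd\omega\le M^4$.
\end{description}
Then the network $\bar v$ defined by \eqref{stage1} and \eqref{stage2} satisfies
\begin{align}
\E\max_{\theta\in\Theta}|\CC_\theta(v)-\CC_\theta(\bar v)|&\le C\,(K^{-1}+J^{-1})\log(2m),\label{fast}\\
\E\sup_{\theta\in\mathcal A_0}|\CC_\theta(v)-\CC_\theta(\bar v)|&\le C\,(K^{-1}+J^{-1})^{1/2},\label{slow}
\end{align}
where $C$ depends only on $M$, $\beta$ and $T$.
\end{theorem}

Bounds on \eqref{oldhyp} imply (i)--(iii). Hence \eqref{slow} improves \eqref{old} with no additional hypothesis, and it has the absolute value and the supremum inside the expectation. For one correlation, \eqref{fast} gives $\mathcal O(K^{-1}+J^{-1})$. This needs a Lipschitz bound on $B$, which is automatic for autocorrelations, and it needs no Hessian of $A$. An accuracy $\tau$ is thus reached with $\mathcal O(\tau^{-1})$ nodes and data points, where \eqref{old} asks for $\tau^{-2}$ nodes and $\tau^{-4}$ data points. Theorem~\ref{lower} shows that the order $K^{-1}+J^{-1}$ cannot be improved.

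The observables need not be known at the time of training. For $\xi\in\R^{2d}$ and $\alpha\in[0,2\pi]$, let $A_{\xi,\alpha}(z):=\jb\xi^{-1}\cos(\xi\cdot z+\alpha)$. The Barron ball $\mathcal B$ consists of the integrals of $A_{\xi,\alpha}$ against signed measures in $(\xi,\alpha)$ of total variation at most one. It contains every real $A$ with $\int|\widehat A|\jb\xi\dd\xi\le1$.

\begin{theorem}\label{blind}
Assume {\rm(i)--(iii)}.
\begin{description}
\item[{\rm(a)}] If $\int|x|e^{-\beta v_e}\dd x<\infty$, there is a list $\Theta$, depending only on $K$, $J$, $d$ and $T$, for which
\[
\E\sup_{\theta\in\mathcal B\times\mathcal B\times[0,T]}|\CC_\theta(v)-\CC_\theta(\bar v)|\le C'(K^{-1}+J^{-1})\log\min(K,J).
\]
Here $C'$ depends only on $M$, $\beta$, $T$, $d$ and $v_e$.
\item[{\rm(b)}] There is a network $\tilde v=u_\eta$, constructed from the frequencies, the data and $\rho$ without reference to any observable, such that
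\[
\sup_{\theta\in\mathcal A_1}\E|\CC_\theta(v)-\CC_\theta(\tilde v)|\le C(K^{-1}+J^{-1/2}).
\]
Here $C$ depends only on $M$, $\beta$ and $T$.
\end{description}
\end{theorem}

For the regression problem alone, fast rates with exact data are known. They follow from stability arguments \cite{BE,Zhang,SSBD} or from the theory of kernel and random feature regression \cite{Bach,RR,LPW}. The bound \eqref{slow} is what such results give when inserted in the argument of \cite{HPSS}. That route stops at the exponent $1/2$ in high dimension: on spectral Barron classes of fixed smoothness, the best exponents for the root mean square error with $K$ cosines or $J$ point values are $1/2+\mathcal O(1/d)$, see \cite{SX,Voi}. The closest work on training for a given observable that we know of is \cite{ZLM}, where loss functions for stochastic differential equations are derived from an information inequality.

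The new point here is that the term of first order in the observable error can be made as small as the term of second order, in both $K$ and $J$, within the class of random feature networks. Two ideas are borrowed for this. Correcting a first estimate along the derivative of the target, with held-out data, is the principle of targeted and debiased estimation \cite{vdLR,DML}. The recursion that controls the dependence on $K$ adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, which Dwivedi and Mackey \cite{DM} extended to Hilbert spaces. Our version assigns real weights to independent features where theirs assign random signs.

Section~\ref{tools} formulates the three estimates behind the upper bounds. Section~\ref{models} constructs model problems that give the lower bounds. Section~\ref{proofs} contains the remaining proofs.

\section{Overview of the tools for the proofs}\label{tools}

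In this section and in Section~\ref{proofs} we assume (i)--(iii), set $\varepsilon:=K^{-1}+J^{-1}$, and let $C$ denote constants that depend only on $M$, $\beta$ and $T$. The set
\[
\mathcal U:=\{u\in C^2(\R^d):\ |Du|\le R,\ |\Hess u|\le R\}
\]
contains $u_\eta$ for all $\eta\in\mathcal N$. Since $\int\jb\omega\rho\dd\omega\le M$, it also contains
\[
u^a(x):=\mathrm{Re}\int a(\omega)\jb\omega^{-1}e^{\ii\omega\cdot x}\rho(\omega)\dd\omega
\]
for every complex function $a$ with $|a|\le M$. By (ii), $v$ is of this form, with $a=a_v:=\widehat v\jb\omega/\rho$.

\subsection{The second order error representation}
Given $u\in\mathcal U$ and $\theta=(A,B,t)\in\mathcal A_0$, let $G(z,s):=A(\Phi^u_{t-s}z)$. This function is locally Lipschitz, and we set $\nabla_pG=0$ on the null set where it is not differentiable. Define
\begin{equation}\label{weight}
\begin{split}
q(x)&:=-\beta\int\big(A(\Phi^u_tz)B(z)-\CC_\theta(u)\big)\varphi(p)\dd p,\\
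b(x)&:=-\int_0^t\!\!\int\nabla_pG(z,s)\,B(\Phi^u_{-s}z)\,\varphi(p)\dd p\dd s,\\
w^u_\theta&:=(\chi_0q+\nabla\chi_0\cdot b,\ \chi_0b)\in\R^{1+d}.
\end{split}
\end{equation}
Thus $w^u_\theta\cdot Dg=q\,\chi_0g+b\cdot\nabla(\chi_0g)$. The first term comes from the change of the Gibbs density and the second from the change of the paths. Linear response formulas are classical \cite{Kubo}. What we need is a remainder that is quadratic in the norm controlled by the training.

\begin{theorem}\label{response}
Let $u\in\mathcal U$, let $\tilde u\in C^2(\R^d)$ satisfy $|\tilde u|\le R$, and set $g:=\tilde u-u$. Then $|w^u_\theta|\le C$ for $\theta\in\mathcal A_0$, and
\begin{gather}
C^{-1}\le\nu_{\tilde u}/\nu_u\le C,\qquad\|\nu_{\tilde u}/\nu_u-1\|_{L^2(\nu_u)}\le C\|g\|_{\nu_u},\label{dens}\\
|\CC_\theta(\tilde u)-\CC_\theta(u)|\le C\|g\|_{\nu_u}\qquad\text{for }\theta\in\mathcal A_0,\label{first}\\
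|\CC_\theta(\tilde u)-\CC_\theta(u)-L^u_\theta(g)|\le C\|g\|^2_{\nu_u}\qquad\text{for }\theta\in\mathcal A_1.\label{second}
\end{gather}
\end{theorem}

A Taylor expansion of the paths would bring in $\Hess g$. We avoid this by using the invariance of the Gibbs density to move the difference of the flows into the argument of $B$.

\subsection{The weak error of a self-balancing network}
Let $|a|\le M$, let $\nu$ be a probability density on $\R^d$, and let $(\cdot,\cdot)$ be the inner product of $H:=L^2(\nu;\R^{1+d})$. For independent frequencies $\omega_1,\dots,\omega_N$ with density $\rho$, put
\[
\psi_k:=M^{-1}D\,\mathrm{Re}\big(a(\omega_k)\jb{\omega_k}^{-1}e^{\ii\omega_k\cdot x}\big),\qquad\bar\psi:=\E\psi_k=M^{-1}Du^a .
\]
Then $\|\psi_k\|_H\le1$. Starting from $r_0:=0$, define
\begin{equation}\label{walk}
c_k:=1+(r_{k-1},\psi_k),\qquad r_k:=r_{k-1}+\bar\psi-c_k\psi_k,\qquad\eta_k^\star:=\frac{c_k\,a(\omega_k)}{N\jb{\omega_k}} .
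\end{equation}
The choice $c_k=1$ would give the usual Monte Carlo network. In \eqref{walk} each new node also removes part of the accumulated error in its own direction.

\begin{theorem}\label{weak}
Let $u^\star:=\mathrm{Re}\sum_{k=1}^N\eta^\star_ke^{\ii\omega_k\cdot x}$, and let $w_1,\dots,w_m$ be fixed elements of the unit ball of $H$. Then
\begin{equation}\label{weakest}
\E\|u^\star-u^a\|_\nu^2\le\frac{M^2}N,\qquad
\E\max_{i\le m}\big|\big(w_i,D(u^\star-u^a)\big)\big|\le\frac{3M\log(2m)}N .
\end{equation}
Moreover, with probability at least $1-3/N$,
\begin{equation}\label{good}
N\sum_{k=1}^N\jb{\omega_k}^2|\eta_k^\star|^2\le49M^2\qquad\text{and}\qquad\sum_{k=1}^N\jb{\omega_k}^2|\eta_k^\star|\le R .
\end{equation}
\end{theorem}

In the proof of Theorem~\ref{main} we take $a=a_v$. The network $u^\star$ then serves only as a competitor in \eqref{stage1} and \eqref{stage2}, so the training does not require $\widehat v$.

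\subsection{The generalization error for the regression problem \eqref{stage1}}
The last tool bounds the quadratic remainder in \eqref{second} when $u=v_0$ and $\tilde u=v$.

\begin{theorem}\label{gen}
The solution of \eqref{stage1} satisfies $\E\|v_0-v\|^2_{\nu_v}\le C\varepsilon$.
\end{theorem}

The proof is a leave-one-out argument of the kind in \cite{Zhang} and \cite[Chapter~13]{SSBD}. We include it in the form needed here.

\section{Model problems and lower bounds}\label{models}

A \emph{training rule} is a measurable map from the frequencies and the data to amplitudes with $\sum_k|\eta_k|\le\Lambda$, where $\Lambda$ is an arbitrary fixed number. The rule may depend on $K$, $J$, $v_e$, $\rho$ and $\theta$. The method \eqref{stage1}--\eqref{stage2} is such a rule, with $\Lambda=R$.

\begin{theorem}\label{lower}
Fix $d$, $\beta$ and cutoff functions with values in $[0,1]$. There are constants $M\ge1$ and $c>0$ such that the following holds for every training rule.
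\begin{description}
\item[{\rm(a)}] For all $K$ and $J$ there are $V$ and $\rho$ satisfying {\rm(i)--(iii)}, and $\theta\in\mathcal A_1$, such that
\[
\E|\CC_\theta(v)-\CC_\theta(u_\eta)|\ge c\,(K^{-1}+J^{-1}).
\]
\item[{\rm(b)}] Let $0<\gamma\le1/2$. For all sufficiently large $K$ and all $J$, there are $V$ and $\rho$ satisfying {\rm(i)--(iii)}, and $\theta\in\mathcal A_1$, such that every quantity in \eqref{oldhyp} is at most $M$ and
\[
\E|\CC_\theta(v)-\CC_\theta(u_\eta)|\ge c\,(K^{-1-\gamma}+J^{-1-5/d}).
\]
\end{description}
\end{theorem}

By (a), the bound \eqref{fast} has the optimal order in $K$ and $J$ already for $m=1$. By (b), even under all the hypotheses of \cite{HPSS}, neither exponent can be increased by an amount independent of the number of particles.

It suffices to prove the bounds in $J$ and in $K$ separately. In this section $c$ and $C$ depend only on $d$, $\beta$ and the cutoff functions. Fix a smooth $W\ge0$ with $W=0$ for $|x|\le R_1$ and $W=|x|$ for large $|x|$. Fix also a nonzero smooth $\zeta$ with $0\le\zeta\le1$ and compact support in $\{|x|<R_{-1}\}$. We take $A=1$ and $B=B(x)$, so that $\CC_\theta(u)=\int B\nu_u\dd x$ for every $t$.

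\subsection{The number of data points}
For $0<h\le1\le\lambda$ let $\zeta_h:=h^5\zeta(\cdot/h)$ and
\[
V:=1+W(\cdot/\lambda),\qquad V':=V+\zeta_h .
\]
These potentials have the same $v_e$, and their inner parts are $v=\chi_1$ and $v'=\chi_1+\zeta_h$. For both we use $\rho\propto(|\widehat\chi_1|+|\widehat\zeta_h|)\jb\omega$. Scaling gives $\int|\widehat\zeta_h|\jb\omega^5\dd\omega\le C$. Also, $\widehat v$ and $\widehat{v'}$ have $L^1$ norm at least one, since $v(0),v'(0)\ge1$. Hence (i)--(iii) hold uniformly in $h$ and $\lambda$, and the quantities in \eqref{oldhyp} are uniformly bounded when $\lambda=1$.

Let $B$ be a small positive multiple of $1-\chi_0$, so that $\theta\in\mathcal A_1$. The integrals $Z:=\int e^{-\beta V}\dd x$ and $Z':=\int e^{-\beta V'}\dd x$ lie between $c\lambda^d$ and $C\lambda^d$, and $Z-Z'\ge ch^{5+d}$. Since $B$ vanishes on the support of $\zeta_h$,
\[
\CC_\theta(v')-\CC_\theta(v)=\frac{Z-Z'}{ZZ'}\int Be^{-\beta V}\dd x\ge c\,h^5(h/\lambda)^d .
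\]
The support of $\zeta_h$ has $\nu_v$-probability at most $C(h/\lambda)^d$. Choose $(h/\lambda)^d=c_0/J$, with $c_0\le1$ so small that this probability is at most $1/(2J)$. Outside the support, the energies and forces of $V$ and $V'$ agree, and $\nu_{v'}\ge\nu_v$. The two laws of the input to the rule therefore have a common part of mass at least $(1-\frac1{2J})^J\ge\frac12$. By the triangle inequality, the two expected errors add up to at least $ch^5/J$. The choice $h=1$ gives the term $J^{-1}$ in (a), and $\lambda=1$ gives the term $J^{-1-5/d}$ in (b).

\subsection{The number of nodes}
Let $\mathbf e$ be a unit vector and
\[
g(x):=c_1\Omega^{-2}\,\partial_{\mathbf e}\big(\zeta(x)\sin(\Omega\,\mathbf e\cdot x)\big).
\]
For a small constant $c_1>0$, a large constant $\Omega_0$ and all $\Omega\ge\Omega_0$, we have
\[
|Dg|\le1,\quad\int g=0,\quad\int g^2\ge c\,\Omega^{-2},\quad c\le\int|\widehat g|\jb\omega\le C,\quad\int|\widehat g|\jb\omega^5\le C\Omega^4 .
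\]
With $s:=1/(2K)$, a number $\kappa\in\{0,1\}$ and probability densities $\rho_0$ and $\rho_g\propto|\widehat g|\jb\omega$, take
\[
V:=\kappa+W+sg,\qquad B:=g,\qquad\rho:=(1-s)\rho_0+s\rho_g .
\]
Then $v=\kappa\chi_1+sg$. Since $\int g=0$ and $g(e^{-\beta sg}-1)\le-csg^2$,
\begin{equation}\label{signal}
\CC_\theta(v)\le-c\,K^{-1}\Omega^{-2}.
\end{equation}
On the support of $g$ we have $\chi_0=1$ and $v_e=0$. Every rule therefore gives
\begin{equation}\label{netsignal}
|\CC_\theta(u_\eta)|\le Ce^{\beta\Lambda}\Big|\int g\,e^{-\beta u_\eta}\dd x\Big| .
\end{equation}

For (a), let $\kappa=0$ and $\Omega=\Omega_0$, and let $\rho_0$ be uniform on $\{|\omega|\le\tau\}$ with $\tau\le1$. Then (i)--(iii) hold uniformly. With probability at least $1-Ks=1/2$, all frequencies satisfy $|\omega_k|\le\tau$, and then $|\nabla u_\eta|\le\Lambda\tau$. As $\int g=0$, the right side of \eqref{netsignal} is at most $C_\Lambda\tau$ on this event. For $\tau$ small, depending on $K$ and $\Lambda$, comparison with \eqref{signal} gives an expected error of at least $c/K$.

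For (b), let $\kappa=1$, $\Omega=K^{\gamma/2}$ and $\rho_0\propto|\widehat\chi_1|\jb\omega$. Since $s\Omega^4\le1$ and $\int|\widehat v|\ge1$, both (i)--(iii) and the bounds on \eqref{oldhyp} hold uniformly. The density $\rho_0$ decays faster than any power. So for large $K$, all frequencies satisfy $|\omega_k|\le\Omega^{1/2}$ with probability at least $1/4$. On this event the derivatives of $e^{-\beta u_\eta}$ of order $l$ are bounded by $C_{l,\Lambda}\Omega^{l/2}$. Repeated integration by parts against $\sin(\Omega\,\mathbf e\cdot x)$ bounds \eqref{netsignal} by $C_{l,\Lambda}\Omega^{-l/2}$ for every $l$. This is $o(K^{-1-\gamma})$ for large $l$, whereas $|\CC_\theta(v)|\ge cK^{-1-\gamma}$ by \eqref{signal}. Theorem~\ref{lower} follows.\qed

\section{Proofs of the upper bounds}\label{proofs}

\subsection{Proof of Theorem \ref{response}}
There are three steps:
\begin{description}
\item[\it Step 1] expands the ratio of the Gibbs densities;
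\item[\it Step 2] extends the global/local error representation of \cite{HPSS} to Lipschitz observables;
\item[\it Step 3] identifies its linear part.
\end{description}

\begin{proof}
Write $\Phi=\Phi^u$, $\tilde\Phi=\Phi^{\tilde u}$ and $\|\cdot\|=\|\cdot\|_{\nu_u}$. The two potentials differ by $\delta:=\chi_0g$, which satisfies $|\delta|\le C$ and $|D\delta|\le C|Dg|$. Both Hamiltonian vector fields are globally Lipschitz, so each flow preserves Lebesgue measure and its own Gibbs density. The vector field $f$ of $\Phi$ has Lipschitz constant at most $C$. Gr\"onwall's inequality gives $|\nabla_pG|\le C$, and hence $|w^u_\theta|\le C$.

{\it Step 1 (Gibbs densities).} With $\delta_0:=\delta-\int\delta\nu_u\dd x$,
\[
h:=\frac{\nu_{\tilde u}}{\nu_u}=\frac{e^{-\beta\delta_0}}{\int e^{-\beta\delta_0}\nu_u\dd x}\in[C^{-1},C].
\]
By Jensen's inequality and Taylor's formula, the denominator lies between $1$ and $1+C\int\delta_0^2\nu_u\dd x$. Consequently
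\begin{equation}\label{hexp}
|h-1+\beta\delta_0|\le C\Big(\delta_0^2+\int\delta_0^2\nu_u\dd x\Big).
\end{equation}
Since $\delta_0$ is bounded and $\|\delta_0\|_{L^2(\nu_u)}\le C\|g\|$, this proves \eqref{dens}.

{\it Step 2 (Error representation).} The function $G$ is constant along the paths of $\Phi$, so $\partial_sG+f\cdot\nabla_zG=0$ wherever $G$ is differentiable. The map $(z,s)\mapsto(\tilde\Phi_sz,s)$ preserves Lebesgue measure. For almost every $z$, the chain rule therefore applies to the Lipschitz function $s\mapsto G(\tilde\Phi_sz,s)$ at almost every $s$, and yields
\[
A(\tilde\Phi_tz)-A(\Phi_tz)=G(\tilde\Phi_tz,t)-G(z,0)=-\int_0^t(\nabla\delta\cdot\nabla_pG)(\tilde\Phi_sz,s)\dd s .
\]
Multiply by $B\mu_{\tilde u}$, integrate, and take $\tilde\Phi_sz$ as the new variable. This gives $\CC_\theta(\tilde u)-\CC_\theta(u)=I_1+I_2$ with
\[
\begin{split}
I_1&:=\int A(\Phi_tz)B(z)\,(h-1)\,\mu_u\dd z,\\
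I_2&:=-\int_0^t\!\!\int\nabla\delta(x)\cdot\nabla_pG(z,s)\,B(\tilde\Phi_{-s}z)\,h\,\mu_u\dd z\dd s .
\end{split}
\]
By \eqref{dens}, both terms are bounded by $C\|g\|$, which is \eqref{first}.

{\it Step 3 (Linear part).} From \eqref{hexp} we get $|I_1-\int q\,\delta\,\nu_u\dd x|\le C\|g\|^2$. For $0\le s\le T$, Gr\"onwall's inequality gives
\[
|\tilde\Phi_{-s}z-\Phi_{-s}z|\le C\int_0^s|\nabla\delta|(\tilde\Phi_{-\tau}z)\dd\tau .
\]
Since $\tilde\Phi$ preserves $\mu_{\tilde u}=h\mu_u$, the right side has norm at most $C\|g\|$ in $L^2(\mu_{\tilde u})$. If $\mathrm{Lip}\,B\le1$, the Cauchy--Schwarz inequality shows that replacing $\tilde\Phi_{-s}$ by $\Phi_{-s}$ changes $I_2$ by at most $C\|g\|^2$. By \eqref{dens}, replacing $h$ by $1$ afterwards costs at most $C\|g\|^2$ as well. What remains is $\int b\cdot\nabla\delta\,\nu_u\dd x$, and \eqref{second} follows.
\end{proof}

\subsection{Proof of Theorem \ref{weak}}
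There are three steps:
\begin{description}
\item[\it Step 1] bounds the norm of $r_N$;
\item[\it Step 2] shows that each fixed component of $r_k$ stays bounded in distribution;
\item[\it Step 3] bounds the amplitudes.
\end{description}

\begin{proof}
Here $\|\cdot\|$ is the norm of $H$. By \eqref{walk},
\[
D(u^a-u^\star)=\frac MN\,r_N,\qquad r_k=P_kr_{k-1}+\bar\psi-\psi_k,
\]
where $P_kw:=w-(w,\psi_k)\psi_k$. The operator $P_k$ is self-adjoint, and
\begin{equation}\label{contract}
\|P_kw\|^2\le\|w\|^2-(w,\psi_k)^2 .
\end{equation}
Note also that $r_{k-1}$ is independent of $\psi_k$, and that $\E\|\bar\psi-\psi_k\|^2\le1$.

{\it Step 1 (Mean square error).} By induction, $\E r_k=0$. Conditioning on $\psi_k$ then gives $\E(P_kr_{k-1},\bar\psi-\psi_k)=0$. Hence $\E\|r_k\|^2\le\E\|r_{k-1}\|^2+1$, which proves the first bound in \eqref{weakest}.

{\it Step 2 (Weak error).} We claim that
\begin{equation}\label{mgf}
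\E\,e^{(w,r_k)}\le e^{\|w\|^2}\qquad\text{whenever }\|w\|\le1/2 .
\end{equation}
This is clear for $k=0$. Assume it for $k-1$, and let $Y:=(w,\psi_k)\in[-\frac12,\frac12]$. Condition on $\psi_k$, apply the induction hypothesis to $P_kw$, and use \eqref{contract}. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
\[
\E\,e^{(w,r_k)}\le e^{\|w\|^2}e^{\E Y}\,\E\,e^{-Y-Y^2}\le e^{\|w\|^2}e^{\E Y}(1-\E Y)\le e^{\|w\|^2}.
\]
This proves the claim. Applying it to the $2m$ vectors $\pm w_i/2$ and using Jensen's inequality, we obtain
\[
\E\max_{i\le m}|(w_i,r_N)|\le2\log\big(2m\,e^{1/4}\big)\le3\log(2m),
\]
which is the second bound in \eqref{weakest}. Expanding \eqref{mgf} to second order at $w=0$ also gives
\begin{equation}\label{cov}
\E(w,r_k)^2\le2\|w\|^2\qquad\text{for all }w\in H .
\end{equation}

{\it Step 3 (Amplitudes).} Let $s_k:=(r_{k-1},\psi_k)=c_k-1$. We have
\[
\|\bar\psi-c_k\psi_k\|^2\le(2+|s_k|)^2\le12+\tfrac32s_k^2,
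\]
and therefore
\[
\|r_k\|^2\le\|r_{k-1}\|^2+2(r_{k-1},\bar\psi-\psi_k)+12-\tfrac12s_k^2 .
\]
Summation gives $\sum_ks_k^2\le24N+4S$, where $S:=\sum_k(r_{k-1},\bar\psi-\psi_k)$. The terms of $S$ are martingale differences, and each has second moment at most $2$ by \eqref{cov}. Chebyshev's inequality shows that $S\le N$ with probability at least $1-2/N$. In that case
\[
\sum_kc_k^2\le(1+\sqrt{28})^2N\le49N,
\]
which implies the first bound in \eqref{good}. By (iii) and Chebyshev's inequality,
\begin{equation}\label{freq}
\frac1N\sum_{k=1}^N\jb{\omega_k}^2\le2M^2\qquad\text{with probability at least }1-\frac1N .
\end{equation}
When both events occur,
\[
\sum_k\jb{\omega_k}^2|\eta^\star_k|\le\frac MN\sum_k|c_k|\jb{\omega_k}\le7\sqrt2\,M^2\le R .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{gen}}
We begin with the leave-one-out estimate.

\begin{lemma}\label{loo}
Let $(X_j,y_j)$, $j=0,\dots,N$, be independent and identically distributed. Here $X_j$ is a linear map of norm at most $\kappa$ from a separable real Hilbert space $\mathcal H$ to a Euclidean space, and $y_j$ is bounded. Let $\Pi:\mathcal H\to[0,\infty]$ be convex, lower semicontinuous and not identically infinite. If $\hat a$ minimizes
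\[
Q(a):=\sum_{j=1}^N|X_ja-y_j|^2+\|a\|^2+\Pi(a),
\]
then for every fixed $a\in\mathcal H$
\[
\E|X_0\hat a-y_0|^2\le(1+\kappa^2)^2\Big(\E|X_0a-y_0|^2+\frac{\|a\|^2+\Pi(a)}{N+1}\Big).
\]
\end{lemma}

\begin{proof}
Let $a_+$ minimize $Q_+(a):=Q(a)+|X_0a-y_0|^2$, and put $\Delta:=\hat a-a_+$ and $r:=X_0a_+-y_0$. Strong convexity gives
\[
Q(a_+)\ge Q(\hat a)+\|\Delta\|^2,\qquad Q_+(\hat a)\ge Q_+(a_+)+\|\Delta\|^2+|X_0\Delta|^2 .
\]
The sum of these inequalities reduces to $\|\Delta\|^2\le r\cdot X_0\Delta$. Thus $\|\Delta\|\le\kappa|r|$ and $|X_0\hat a-y_0|\le(1+\kappa^2)|r|$. Since $a_+$ is a symmetric function of the $N+1$ samples, $(N+1)\E|r|^2\le\E Q_+(a_+)\le\E Q_+(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
Let $u^\star$ be the network of Theorem~\ref{weak} for $a=a_v$, $\nu=\nu_v$ and the first $K/2$ frequencies. Condition on these frequencies. Problem \eqref{stage1} is then that of Lemma~\ref{loo} with $J/2$ samples and
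\[
\|\eta\|^2=\frac K2\sum_{k\le K/2}\jb{\omega_k}^2|\eta_k|^2,\qquad X_j\eta=Du_\eta(x_j),\qquad y_j=Dv(x_j),
\]
where $\Pi$ is zero on $\mathcal N$ and infinite elsewhere. The Cauchy--Schwarz inequality allows $\kappa=1$. If \eqref{good} holds, comparison with $\eta^\star$ bounds the conditional expectation of $\|v_0-v\|^2_{\nu_v}$ by
\[
4\big(\|u^\star-v\|_{\nu_v}^2+98M^2/J\big).
\]
The complementary event has probability at most $6/K$, and on it $\|v_0-v\|_{\nu_v}\le2R$. Taking the expectation and using \eqref{weakest} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
There are three steps:
\begin{description}
\item[\it Step 1] estimates the error in $\widehat L_\theta$, using the second half of the data;
\item[\it Step 2] estimates the minimum in \eqref{stage2}, using the second half of the frequencies;
\item[\it Step 3] inserts both in the expansion \eqref{second} around $v_0$.
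\end{description}

\begin{proof}
Write $\ell:=\log(2m)\ge\log2$, $w_\theta:=w^{v_0}_\theta$, $L_\theta:=L_\theta^{v_0}$ and $\|\cdot\|:=\|\cdot\|_{\nu_{v_0}}$. By \eqref{dens} this norm is equivalent to $\|\cdot\|_{\nu_v}$, so Theorem~\ref{gen} gives
\begin{equation}\label{pilot}
\E\|v-v_0\|^2\le C\varepsilon .
\end{equation}
Let $\E_0$ be the conditional expectation given the first halves of the data and of the frequencies. Under $\E_0$, the functions $v_0$, $\nu_{v_0}$ and $w_\theta$ are fixed.

{\it Step 1 (Estimated response).} The variables $Y_{j\theta}:=w_\theta(x_j)\cdot D(v-v_0)(x_j)$, $j>J/2$, are conditionally independent, with mean
\[
\bar Y_\theta:=\int w_\theta\cdot D(v-v_0)\,\nu_v\dd x .
\]
The bound $|w_\theta|\le C$, \eqref{dens} and the Cauchy--Schwarz inequality give
\[
|\bar Y_\theta-L_\theta(v-v_0)|\le C\|v-v_0\|^2 .
\]
Let $\sigma_j$ be independent random signs. For $m$ fixed vectors $y_\theta$, the standard sub-Gaussian maximal inequality reads $\E\max_\theta|\sum_j\sigma_jy_{j\theta}|\le\sqrt{2\ell}\,\max_\theta|y_\theta|$. We also have $|Y_{j\theta}|\le C|D(v-v_0)(x_j)|$ for all $\theta$. Symmetrization therefore yields
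\[
\E_0\max_\theta|\widehat L_\theta-\bar Y_\theta|\le\frac4J\,\E_0\max_\theta\Big|\sum_{j>J/2}\sigma_jY_{j\theta}\Big|\le C\Big(\frac\ell J\Big)^{1/2}\|v-v_0\| .
\]
Together with \eqref{pilot}, this shows that
\begin{equation}\label{Eest}
\E\,\mathcal E\le C\ell\varepsilon,\qquad\text{where }\ \mathcal E:=\max_{\theta\in\Theta}|\widehat L_\theta-L_\theta(v-v_0)| .
\end{equation}

{\it Step 2 (A competitor).} Under $\E_0$, apply Theorem~\ref{weak} with $a=a_v$, $\nu=\nu_{v_0}$, the vectors $w_\theta/C$ and the last $K/2$ frequencies. The resulting network satisfies
\[
\E_0\Big[\|u^\star-v\|^2+\ell^{-1}\max_\theta|L_\theta(u^\star-v)|\Big]\le\frac CK .
\]
If \eqref{good} holds, then $u^\star$ is admissible in \eqref{stage2}, and
\[
F(\bar v)\le F(u^\star)\le2\|u^\star-v\|^2+2\|v-v_0\|^2+\ell^{-1}\max_\theta|L_\theta(u^\star-v)|+\ell^{-1}\mathcal E .
\]
On the complementary event, of probability at most $6/K$, we use $F(\bar v)\le F(v_0)\le C$. By \eqref{pilot} and \eqref{Eest},
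\begin{equation}\label{Fest}
\E F(\bar v)\le C\varepsilon .
\end{equation}

{\it Step 3 (The observables).} Since $\|\bar v-v_0\|^2\le F(\bar v)$, the bounds \eqref{pilot} and \eqref{Fest} give $\E\|\bar v-v\|^2_{\nu_v}\le C\varepsilon$. Now \eqref{slow} follows from \eqref{first}.

For $\theta\in\Theta$, apply \eqref{second} at $u=v_0$, once with $\tilde u=\bar v$ and once with $\tilde u=v$. Subtracting the two expansions gives
\[
\begin{split}
|\CC_\theta(\bar v)-\CC_\theta(v)|&\le|L_\theta(\bar v-v_0)-\widehat L_\theta|+|\widehat L_\theta-L_\theta(v-v_0)|+C\|\bar v-v_0\|^2+C\|v-v_0\|^2\\
&\le(\ell+C)F(\bar v)+\mathcal E+C\|v-v_0\|^2 .
\end{split}
\]
The last line does not depend on $\theta$. Its expectation is at most $C\ell\varepsilon$ by \eqref{pilot}--\eqref{Fest}, which proves \eqref{fast}.
\end{proof}

\subsection{Proof of Theorem \ref{blind}}

\begin{proof}
(a) The error $\CC_\theta(v)-\CC_\theta(\bar v)$ is bilinear in $(A,B)$. It is therefore enough to take the supremum over the triples $\theta=(A_{\xi,\alpha},A_{\xi',\alpha'},t)$, all of which belong to $\mathcal A_1$. If $|\xi|$ or $|\xi'|$ exceeds $1/\varepsilon$, the error is at most $2\varepsilon$. Let $\Theta$ correspond to an $\varepsilon$-net of the remaining parameters $(\xi,\alpha,\xi',\alpha',t)$. It can be chosen with $\log(2m)\le C'\log(2/\varepsilon)$.

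For $u\in\mathcal U$ we have $|\nabla_\xi A_{\xi,\alpha}(z)|\le1+|z|$, $|\partial_\alpha A_{\xi,\alpha}|\le1$ and $|\partial_tA_{\xi,\alpha}(\Phi^u_tz)|\le C'(1+|\Phi^u_tz|)$. The density $\mu_u$ is invariant, and $\int|z|\mu_u\dd z\le C'$ because $\chi_0u$ is bounded. Hence $\CC_\theta(u)$ is Lipschitz in the five parameters, with a constant $C'$ that is uniform over $\mathcal U$. The supremum of the error thus exceeds its maximum over $\Theta$ by at most $C'\varepsilon$. Since $\log(2/\varepsilon)\le2\log\min(K,J)$, the claim follows from \eqref{fast}.

(b) Let $\hat a$ minimize
\[
\sum_{j=1}^J|D(u^a-v)(x_j)|^2+\int|a|^2\rho\dd\omega
\]
over the closed convex set $\{|a|\le M\}\subset L^2(\rho;\mathbb C)$, and put $u:=u^{\hat a}$. Lemma~\ref{loo}, with $\kappa=1$ and the competitor $a_v$, gives $\E\|u-v\|^2_{\nu_v}\le4M^2/J$. By \eqref{first},
\[
\E|\CC_\theta(u)-\CC_\theta(v)|\le CJ^{-1/2}.
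\]
Let $\tilde v$ be the network produced by \eqref{walk} with $a=\hat a$, $\nu=\nu_u$ and $N=K$. Condition on the data and fix $\theta\in\mathcal A_1$. If \eqref{good} holds, then \eqref{second} gives
\[
|\CC_\theta(\tilde v)-\CC_\theta(u)|\le|L^u_\theta(\tilde v-u)|+C\|\tilde v-u\|^2_{\nu_u}.
\]
Otherwise the left side is at most $2$. Theorem~\ref{weak} with $m=1$ now yields $\E|\CC_\theta(\tilde v)-\CC_\theta(u)|\le C/K$.
\end{proof}

\begin{remark}
The bound \eqref{slow} also holds for the least squares problem of \cite{HPSS} with weaker regularization. In the notation of that paper, take $\alpha_1=\alpha_2=1$, $\lambda_1=K/J$, $\lambda_2=0$, $\lambda_3=1$ and $\tilde C=2M$. After multiplication by $J$, the problem is that of Lemma~\ref{loo} with
\[
X_j\eta=\sum_k\eta_k(1,\ii\omega_k)e^{\ii\omega_k\cdot x_j},\quad\|\eta\|^2=K\sum_k|\eta_k|^2,\quad\Pi(\eta)=J\max\Big(\sum_k|\eta_k|-2M,0\Big).
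\]
By \eqref{freq}, one can take $\kappa^2=2M^2$ outside an event of probability at most $1/K$. The competitor $\eta_k=\widehat v(\omega_k)/(K\rho(\omega_k))$ has $\|\eta\|\le M$, $\Pi(\eta)=0$ and mean square error at most $M^2/K$. For the minimizer this gives $\E\,\Pi/J\le C\varepsilon$, so that $|u_\eta|\le2M+1\le R$ outside an event of probability at most $C\varepsilon$. Lemma~\ref{loo} and \eqref{first}, with $u=v$, then give \eqref{slow}.
\end{remark}

\begin{remark}
The optimality in Theorem~\ref{lower} concerns the mean absolute error for Lipschitz observables. We do not know the best rate when $B$ is only bounded, nor whether the term $J^{-1/2}$ in Theorem~\ref{blind}(b) can be reduced. As in \cite{HPSS}, the constants come from Gr\"onwall's inequality and grow exponentially with $T$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney, Discrepancy minimization via a self-balancing walk, \emph{Proc. STOC} (2021), arXiv:2006.14009.

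\bibitem{Bach} F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{BP} J. Behler and M. Parrinello, Generalized neural-network representation of high-dimensional potential-energy surfaces, \emph{Phys. Rev. Lett.} 98 (2007), 146401.

\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization, \emph{J. Mach. Learn. Res.} 2 (2002), 499--526.

\bibitem{DML} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins, Double/debiased machine learning for treatment and structural parameters, \emph{Econom. J.} 21 (2018), C1--C68.

\bibitem{DM} R. Dwivedi and L. Mackey, Kernel thinning, arXiv:2105.05842 (2021).

\bibitem{HPSS} X. Huang, P. Plech\'a\v{c}, M. Sandberg and A. Szepessy, Convergence rates for random feature neural network approximation in molecular dynamics, arXiv:2406.14791 (2024).

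\bibitem{Kubo} R. Kubo, Statistical-mechanical theory of irreversible processes. I, \emph{J. Phys. Soc. Japan} 12 (1957), 570--586.

\bibitem{LPW} J. Long, X. Peng and L. Wu, Optimal rates and saturation for noiseless kernel ridge regression, arXiv:2402.15718 (2024).

\bibitem{RR} A. Rudi and L. Rosasco, Generalization properties of learning with random features, \emph{Adv. Neural Inf. Process. Syst.} 30 (2017), arXiv:1602.04474.

\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}, Cambridge University Press, 2014.

\bibitem{SX} J. W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, \emph{Appl. Comput. Harmon. Anal.} 58 (2022), arXiv:2012.07205.

\bibitem{vdLR} M. J. van der Laan and D. Rubin, Targeted maximum likelihood learning, \emph{Int. J. Biostat.} 2 (2006).

\bibitem{Voi} F. Voigtlaender, $L^p$ sampling numbers for the Fourier-analytic Barron space, arXiv:2208.07605 (2022).

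\bibitem{DP} L. Zhang, J. Han, H. Wang, R. Car and W. E, Deep potential molecular dynamics: a scalable model with the accuracy of quantum mechanics, \emph{Phys. Rev. Lett.} 120 (2018), 143001.

\bibitem{Zhang} T. Zhang, Leave-one-out bounds for kernel methods, \emph{Neural Comput.} 15 (2003), 1397--1437.

\bibitem{ZLM} J. Zou, H. C. Lie and Y. Marzouk, Goal-oriented learning of stochastic differential equations using error bounds on path-space observables, arXiv:2603.20467 (2026).

\end{thebibliography}

\end{document}
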